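\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amsthm,amssymb,bm}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Nc}{N_{\mathrm{c}}}
\newcommand{\Nu}{N_{\mathrm{u}}}
\newcommand{\mc}{m_{\mathrm{c}}}
\newcommand{\mun}{m_{\mathrm{u}}}
\newcommand{\muc}{\mu_{\mathrm{c}}}
\newcommand{\muu}{\mu_{\mathrm{u}}}
\newcommand{\Ro}{R_{\mathrm{o}}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{When Do User Profiles Help? The Exact Many-User Tradeoff of Coded Caching With Common and Unique Files Under Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

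\begin{document}
\maketitle

\begin{abstract}
We study the coded caching model of Wang and Peleato, in which $G$ equal groups of users share a library of common files and each group also has its own library of unique files. Brunero and Elia characterized its optimal worst-case load under uncoded placement within a factor of $2$. We determine this load exactly in the limit of many users per group, for every fixed $G\geq2$ and all fixed ratios between the cache size and the library sizes, assuming enough files for all requests to be distinct. In this limit, the profiles are useless below an explicit memory threshold: it is optimal to cache all files alike, including those that a user will never request. Above a second threshold, a new selfish scheme is optimal. It overlaps the transmissions for common and unique files and thereby saves the unique-file load of one whole group. Memory sharing is optimal in between. The converse rests on a weighted extension of the genie-aided bound. In the same limit, we also determine the optimal load under selfish uncoded placement, and we show that its worst-case loss is exactly the factor $2-1/G$.
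\end{abstract}

\section{Introduction}

Caches at the receivers allow a network to move traffic away from its busiest hours. Maddah-Ali and Niesen (MAN) showed in~\cite{MAN} that a well-designed \emph{placement phase} does more than remove the cached bits from the \emph{delivery phase}, since it also lets one coded message serve many users. When every user may request every file, the MAN placement is optimal among uncoded placements~\cite{WTP,YMA}.

A content provider, however, usually knows that a given user will never request certain files. It is not obvious how this knowledge should be used. Storing such files wastes memory, but a user who does not store them cannot cancel them from a coded message.

\subsection{Coded Caching With User Profiles}

A placement is called \emph{selfish} if users store only files that they may request. Selfish placement has been studied for two users in~\cite{CWP}, and it was shown in~\cite{BEselfish} that selfish uncoded placement can lose an unbounded factor for symmetric families of demand sets.

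Wang and Peleato~\cite{WP} introduced a model with common files, which interest everybody, and unique files, which interest one group of users. They proposed three schemes. Zhang \emph{et al.}~\cite{ZWAP} compared these schemes, observed that the one which ignores the profiles is the best of the three for very small caches, and proved gaps of $8$ or more to a cut-set bound in certain memory regimes. Brunero and Elia~\cite{BE} then showed that the scheme which handles the two kinds of files separately is within a factor of $2$ of the optimum under uncoded placement. To our knowledge, this is the best published guarantee for the model.

\subsection{Main Contribution}

We ask \emph{how large the caches must be before the profiles are of any use}, and how the profiles should be used from then on. A constant gap cannot locate such a threshold. We answer both questions, under uncoded placement and in the limit of many users per group, by determining the entire memory-load tradeoff.

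Two ingredients are needed. The first is a delivery scheme that arranges the users in arrays, with messages for unique files along the rows and messages for common files along the columns. Coding across files that are cached in different proportions was used in~\cite{SQG} for a library of two files; our construction exploits the groups instead. The second ingredient is a converse in which the ordering of the users in the genie-aided bound of~\cite{WTP,YMA} is replaced by a chain of fractional weights.

\subsection{Paper Outline}

Section~\ref{sec:model} gives the model and the earlier results that we use, and Section~\ref{sec:main} states our theorems. The scheme is in Section~\ref{sec:ach}, the converse is in Section~\ref{sec:conv}, and selfish placement is treated in Section~\ref{sec:selfish}. Section~\ref{sec:end} concludes.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. Sets are calligraphic and vectors are bold. A \emph{chain} is a family of vectors that is totally ordered by coordinatewise comparison. For $x\geq0$ we let
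\begin{equation}
\varphi(x)\coloneqq\min_{0<p\leq1}\Big(\frac{1-p}{p}+xp\Big)=\begin{cases}x,&x\leq1,\\ 2\sqrt{x}-1,&x\geq1.\end{cases}
\end{equation}

\section{System Model and Related Results}\label{sec:model}

A server broadcasts to $K$ users over an error-free link. The users form $G\geq2$ groups $\cK_1,\dots,\cK_G$ of $L=K/G$ users each, and $g(k)$ denotes the group of user $k$. Throughout the paper,
\[
n\coloneqq G-1 .
\]
There are $\Nc$ common files, which any user may request, and $\Nu$ unique files for each group, which only that group may request. The $N=\Nc+G\Nu$ files consist of $B$ independent uniform bits each, and every cache holds $MB$ bits, where $0<M\leq\Nc+\Nu$. As in~\cite{BE}, we assume that $\Nc\geq K$ and $\Nu\geq L$.

\begin{definition}[Uncoded and Selfish Placement]
A placement is \emph{uncoded} if every cache is a subset of the bits of the library. Each file $W$ then splits into subfiles $W_{\cT}$, $\cT\subseteq[K]$, where $W_{\cT}$ is stored by exactly the users in $\cT$. The placement is \emph{selfish} if no user stores a bit of a unique file of another group.
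\end{definition}

Once the demands are known, the server sends a message $X$ of at most $RB$ bits, which may be any function of the library. Every user must recover its file without error from $X$ and its cache. We denote by $R^\star(M)$ the infimum of the worst-case load $R$ over all $B$ and all schemes with uncoded placement, and by $R^\star_{\mathrm{sf}}(M)$ the same infimum for selfish uncoded placement. Our schemes serve all demands and our converses use only distinct demands, so it does not matter whether repeated requests are allowed.

By the \emph{many-user limit} we mean $L\to\infty$ with $G$, $\Nc/\Nu$ and $M/\Nu$ fixed.

\subsection{Existing Achievable Schemes}\label{sec:old}

If $K$ users each store a fraction $p=t/K$ of every file, the MAN scheme has load $(K-t)/(t+1)$. This is at most $(1-p)/p$ and tends to it as $K$ grows. Scheme~1 of~\cite{WP} is oblivious to the profiles and applies the MAN scheme to all $N$ files. Its limiting load is
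\begin{equation}
\Ro(M)\coloneqq\frac NM-1 .
\end{equation}
In Scheme~2, a user stores a fraction $p$ of each common file and a fraction $q$ of each unique file of its group, and the $G+1$ libraries are served by separate MAN schemes. For fixed $p,q>0$, the load formula of~\cite{WP} tends in the worst case to
\begin{equation}\label{eq:scheme2}
\frac{1-p}{p}+G\,\frac{1-q}{q},
\end{equation}
a value that is approached when half of each group requests common files. Scheme~3 serves each group on its own with a library of $\Nc+\Nu$ files, and its limiting load is $G(\Nc+\Nu)/M-G$.

\subsection{The Genie-Aided Converse Bound}

Suppose that the users request distinct files $W^{(1)},\dots,W^{(K)}$. For every ordering $(k_1,\dots,k_K)$ of the users, it holds~\cite{WTP,YMA} that
\begin{equation}\label{eq:genie}
RB\geq\sum_{i\in[K]}\ \sum_{\cT\subseteq[K]\setminus\{k_1,\dots,k_i\}}\big|W^{(k_i)}_{\cT}\big| .
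\end{equation}
The converse of~\cite{BE} averages~\eqref{eq:genie} over demands that consist only of common files or only of unique files. We also average over demands, but we need demands that contain both kinds.

\section{Main Results}\label{sec:main}

Our first result is a selfish scheme that replaces the coefficient $G$ in~\eqref{eq:scheme2} by $G-1$ whenever $p\leq q$. It is proved in Section~\ref{sec:ach}.

\begin{theorem}\label{thm:ach}
For every number of users in the model of Section~\ref{sec:model},
\begin{equation}\label{eq:Rs}
R^\star_{\mathrm{sf}}(M)\leq\Rs(M)\coloneqq\min\Big\{\frac{1-p}{p}+(G-1)\frac{1-q}{q}\ :\ 0<p\leq q\leq1,\ \ \Nc p+\Nu q\leq M\Big\}.
\end{equation}
\end{theorem}

The program in~\eqref{eq:Rs} is convex and can be solved explicitly. Let
\[
S\coloneqq\begin{cases}\big(\sqrt{\Nc}+\sqrt{n\Nu}\big)^2,&n\Nc\geq\Nu,\\ G(\Nc+\Nu),&n\Nc\leq\Nu.\end{cases}
\]
If $n\Nc>\Nu$ and $M\geq\Nu+\sqrt{\Nc\Nu/n}$, then $\Rs(M)=\Nc/(M-\Nu)-1$. In all other cases $\Rs(M)=S/M-G$. We define two thresholds by
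\begin{equation}\label{eq:thresholds}
(M_1,M_2)\coloneqq\begin{cases}
\Big(\dfrac{2(\sqrt{NS}-N)}{n},\ \dfrac{2(S-\sqrt{NS})}{n}\Big),&\dfrac{\Nc}{\Nu}\leq\dfrac{(3G+1)^2}{16n},\\[3mm]
\Big(\dfrac{N+\sqrt{N\Nc}}{2G},\ \dfrac{N+\sqrt{N\Nc}}{2G}+\dfrac{\Nu}{2}\Big),&\text{otherwise},
\end{cases}
\end{equation}
and we let
\begin{equation}
\bar R(M)\coloneqq\begin{cases}
\Ro(M),&0<M\leq M_1,\\[1mm]
\dfrac{(M_2-M)\Ro(M_1)+(M-M_1)\Rs(M_2)}{M_2-M_1},&M_1\leq M\leq M_2,\\[2mm]
\Rs(M),&M_2\leq M\leq\Nc+\Nu .
\end{cases}
\end{equation}
Both $\Rs$ and $\bar R$ are taken to be zero for $M>\Nc+\Nu$. Our main result, proved in Section~\ref{sec:conv}, is the following.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the optimal worst-case load under uncoded placement satisfies
\begin{equation}
\bar R\big(M+5NL^{-1/4}\big)\leq R^\star(M)\leq\bar R(M).
\end{equation}
In particular, $R^\star(M)\to\bar R(M)$ in the many-user limit.
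\end{theorem}

The last result, proved in Section~\ref{sec:selfish}, shows that the scheme of Theorem~\ref{thm:ach} is asymptotically the best selfish scheme at every cache size, and it gives the cost of being selfish.

\begin{theorem}\label{thm:selfish}
The optimal worst-case load under selfish uncoded placement satisfies $R^\star_{\mathrm{sf}}(M)\geq\Rs\big(M+(\Nc+\Nu)/L\big)$, so that $R^\star_{\mathrm{sf}}(M)\to\Rs(M)$ in the many-user limit. For every $G\geq2$, the two limiting loads satisfy
\begin{equation}
\sup_{\Nc,\,\Nu,\ 0<M<\Nc+\Nu}\ \frac{\Rs(M)}{\bar R(M)}=2-\frac1G .
\end{equation}
\end{theorem}

\begin{remark}
The middle piece of $\bar R$ is the common tangent of $\Ro$ and $\Rs$. Hence, in the many-user limit and under uncoded placement, the profiles reduce the load if and only if $M>M_1$, and selfish placement is optimal if and only if $M\geq M_2$. For example, let $G=3$ and $\Nc=2\Nu$. Then $M_1\approx1.325\Nu$ and $M_2\approx1.675\Nu$. At $M=1.7\Nu$ the optimal limiting load is $1.706$, while Schemes~1, 2 and~3 give $1.941$, $1.823$ and $2.294$.
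\end{remark}

\begin{remark}
For $\Nc=G\Nu$, the Cauchy--Schwarz inequality shows that~\eqref{eq:scheme2} is at least $2N/M-G-1$. Its ratio to $\bar R(M)$ therefore approaches $2$ as $M/N\to0$, and no converse can lower the factor of~\cite{BE} for Scheme~2 itself. We have not optimized the term $5NL^{-1/4}$. For small groups, the converse of~\cite{BE} may be stronger than that of Theorem~\ref{thm:main}.
\end{remark}

\section{Achievability Proof}\label{sec:ach}

A scheme that serves all demands of larger groups also serves smaller groups, since the server can simulate the missing users. By this observation and continuity, we may assume that $t=pL$ and $\tau=qL$ are integers with $1\leq t\leq\tau\leq L$ and $t<L$. The same observation, applied to the MAN scheme, gives $R^\star\leq\Ro$ for every $K$. We take $B$ large and suitably divisible.

\subsection{Placement Phase}

Call a set of users \emph{balanced} if it has exactly $t$ users in each group. Every common file is split into equal subfiles, one for each balanced set. Every unique file of group $g$ is split into equal subfiles, one for each $\tau$-subset of $\cK_g$. A subfile is stored by the users in its set. This placement is selfish and uses memory $\Nc p+\Nu q$.

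\subsection{Delivery Phase}

Consider a subfile $W_\cT$ that user $k$ requests and does not store. Split it equally among the sets $(\cT\cup\{k\})\setminus\{k'\}$ with $k'\in\cT\cap\cK_{g(k)}$, and let $W_{k,\cS}$ collect all the bits assigned to the set $\cS$. Every user of $\cS\setminus\{k\}$ stores $W_{k,\cS}$. By symmetry, a user who requests a common file now needs $(1-p)B$ bits, divided equally among the balanced sets that contain it. A user who requests a unique file needs $(1-q)B$ bits, divided equally among the $\tau$-subsets of its group that contain it.

An \emph{array} is a $G\times\tau$ matrix whose row $g$ lists distinct users of $\cK_g$. For $i\in[\tau]$, its \emph{window} $i$ is the balanced set of users in columns $i,\dots,i+t-1$ modulo $\tau$. Each user of an array lies in $t$ of its windows. Let $J$ be the number of arrays that contain a given user, so that there are $J/q$ arrays in total. A \emph{symbol} consists of $(1-q)B/(tJ)$ bits and is viewed as an element of a binary extension field with at least $\tau$ elements.

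Among the arrays that contain $k$, all balanced sets containing $k$ occur equally often as a window, and all $\tau$-subsets of $\cK_{g(k)}$ containing $k$ occur equally often as a row. We can therefore distribute the requested bits as follows.
\begin{itemize}
\item If $k$ requests a unique file, every array containing $k$ receives a vector of $t$ symbols of $W_{k,\cS}$, where $\cS$ is the row of $k$. This uses all the bits that $k$ needs.
\item If $k$ requests a common file, every window $\cS\ni k$ of every array receives one symbol of $W_{k,\cS}$. This leaves $(q-p)B$ bits, equally divided among the balanced sets containing $k$.
\end{itemize}

Fix an array. Let $C_i$ be the sum of the common symbols of window $i$, and let $\bm Y_g$ be the sum of the unique vectors of row $g$. Let $E_1,\dots,E_\tau$ be the coordinate maps of a Reed--Solomon code of length $\tau$ and dimension $t$. The server sends the $\tau+nt$ symbols
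\begin{equation}
C_i+E_i(\bm Y_1)\quad(i\in[\tau]),\qquad\bm Y_g-\bm Y_1\quad(2\leq g\leq G).
\end{equation}
By linearity, a user $k$ in row $g$ obtains $C_i+E_i(\bm Y_g)$ for all $i$.

If $k$ requests a common file, it stores every term of $\bm Y_g$. It thus finds $C_i$ for each of its $t$ windows, and it stores every term of these sums except its own. If $k$ requests a unique file, it stores every term of $C_i$ for each of its $t$ windows. It thus finds $t$ coordinates of the codeword of $\bm Y_g$, which determine $\bm Y_g$, and it stores every term of $\bm Y_g$ except its own.

The remaining common bits are delivered with one sum for each balanced set. A user belongs to a fraction $p$ of these sets, so this costs $(q-p)/p$. The total load is
\begin{equation}
\frac Jq\,(\tau+nt)\,\frac{1-q}{tJ}+\frac{q-p}{p}=\frac{1-p}{p}+n\,\frac{1-q}{q}.
\end{equation}
This proves Theorem~\ref{thm:ach}.\qed

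\section{Converse Bound Proof}\label{sec:conv}

We first extend~\eqref{eq:genie} to fractional weights. Averaging over the demands then reduces the converse to inequalities about a single bit. We prove these inequalities along one curve of memory prices, and we obtain all other prices by interpolation.

\subsection{A Weighted Genie-Aided Bound}

\begin{lemma}\label{lem:chain}
Fix an uncoded placement and a demand with distinct files. Let $(k_i,\cT_i)$, $i\in[m]$, be distinct pairs with $k_i\notin\cT_i$, and put $V_i=W^{(k_i)}_{\cT_i}$ and $\cS_i=\cT_i\cup\{k_i\}$. Suppose that $\bm\omega^1,\dots,\bm\omega^m\in[0,\infty)^K$ form a chain and that $\sum_{l\in\cS_i}\omega^i_l\leq1$ for every $i$. Then
\begin{equation}
RB\geq\sum_{i\in[m]}\omega^i_{k_i}|V_i| .
\end{equation}
\end{lemma}

\begin{proof}
Number the pairs so that $\bm\omega^1\geq\dots\geq\bm\omega^m$, and let $\bm\omega^{m+1}=\bm0$. Let $O_j$ denote all the library bits outside $V_1,\dots,V_j$, and put $y_i=I(X;V_i\mid O_i)\geq0$. By the chain rule, $\sum_iy_i\leq H(X)\leq RB$.

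Fix a user $l$ and an index $j$. Let $\mathcal A=\{i\leq j:l\in\cS_i\}$ and $\mathcal B=\{i\leq j:k_i=l\}\subseteq\mathcal A$. The cache of $l$ is contained in $(O_j,V_{\mathcal A\setminus\mathcal B})$, so these bits and $X$ determine $V_{\mathcal B}$. Hence
\[
\sum_{i\in\mathcal B}|V_i|=I(X;V_{\mathcal B}\mid O_j,V_{\mathcal A\setminus\mathcal B})\leq I(X;V_{\mathcal A}\mid O_j)=\sum_{i\in\mathcal A}I\big(X;V_i\mid O_j,V_{\{i'\in\mathcal A:\,i'>i\}}\big)\leq\sum_{i\in\mathcal A}y_i .
\]
The last step holds because conditioning on further bits that are independent of $V_i$ cannot decrease the mutual information. Multiply by $\omega^j_l-\omega^{j+1}_l\geq0$ and sum over $j$ and $l$. This gives $\sum_i\omega^i_{k_i}|V_i|\leq\sum_iy_i\sum_{l\in\cS_i}\omega^i_l\leq RB$.
\end{proof}

The bound~\eqref{eq:genie} is the case in which the weights are the indicator vectors of the initial segments of an ordering. The vector $(y_i)$ is Edmonds' greedy vector of a polymatroid~\cite{Edmonds}. Other ways of going beyond~\eqref{eq:genie} by submodularity are known in index coding~\cite{BKL,LS}.

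\subsection{Averaging Over Mixed Demands}

Fix a scheme with uncoded placement and worst-case load $R$. Let $\cT$ be the set of users that store a random bit. We write $\E_{\mathrm c}$ when the bit is uniform over the common files, and $\E_g$ when it is uniform over the unique files of group $g$. Define
\[
\mc\coloneqq\frac{\E_{\mathrm c}|\cT|}{K},\qquad\mun\coloneqq\sum_{g\in[G]}\frac{\E_g|\cT|}{K},\qquad\varepsilon\coloneqq L^{-1/4}.
\]
Summing the memory constraints of all users gives $\Nc\mc+\Nu\mun\leq M$. The affine function
\begin{equation}
\Lambda(x,y)\coloneqq R+x(\mc+5\varepsilon)+y(\mun+5G\varepsilon)
\end{equation}
of the \emph{prices} $x,y\geq0$ therefore satisfies
\begin{equation}\label{eq:ray}
R+\eta(M+5N\varepsilon)\geq\Lambda(\eta\Nc,\eta\Nu)\qquad\text{for all }\eta>0 .
\end{equation}

We call four bounded, nonnegative and nonincreasing functions $\psi,\chi,h_0,h_1$ on $(0,\infty)$ \emph{admissible} if $h_0$ and $h_1$ are convex and
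\begin{equation}\label{eq:budget}
p\,\psi(p)+p\,\chi(p)+h_0(p)+h_1(p)=1\qquad\text{for all }p>0 .
\end{equation}
For $\bm p\in(0,1]^G$, let $\sigma=\sum_jp_j$ and
\begin{equation}\label{eq:U}
U_g(\bm p)\coloneqq(1-p_g)\Big[\chi(p_g)+\sum_{j\in[G]}\frac{h_0(p_j)}{\sigma}+\sum_{j\neq g}\frac{h_1(p_j)}{\sigma-p_j}\Big].
\end{equation}
One should think of $p_j$ as the fraction of group $j$ that stores a bit.

\begin{lemma}\label{lem:avg}
Let $x,y\geq0$. Suppose that some admissible functions satisfy
\begin{equation}\label{eq:CU}
(1-p)\psi(p)+xp\geq a\qquad\text{and}\qquad U_g(\bm p)+y\sigma\geq b
\end{equation}
for all $p\in(0,1]$, $\bm p\in(0,1]^G$ and $g\in[G]$. Then $\Lambda(x,y)\geq a+b$.
\end{lemma}

\begin{proof}
\emph{A random chain of group weights.} Every bounded, nonnegative, nonincreasing convex function on $(0,\infty)$ is the integral of $p\mapsto(1-\xi p)_+$ against a finite measure on $\xi\geq0$~\cite{Williamson}. Since $h_0(0+)+h_1(0+)=1$, there are random variables $\xi\geq0$ and $\iota\in\{0,1\}$ with $h_i(p)=\E[(1-\xi p)_+\mathbf1\{\iota=i\}]$. By~\eqref{eq:budget},
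\[
\psi(1/t)+\chi(1/t)=\E\min(\xi,t)=\int_0^t\Pr(\xi>t')\,dt' .
\]
Both summands on the left are nonnegative and nondecreasing in $t$, so both are Lipschitz and vanish as $t\to0$. Hence $\psi(1/t)=\int_0^t\pi(t')\Pr(\xi>t')\,dt'$ for some measurable function $\pi$ with values in $[0,1]$.

Draw $(\xi,\iota)$ and, independently, a uniform group $j$. For each $\bm p\in(0,1]^G$ we define weights $x_{g,\mathrm c}(\bm p)$ and $x_{g,\mathrm u}(\bm p)$ in two stages, starting from zero.
\begin{enumerate}
\item With $t=\min(\xi,1/p_j)$, set $x_{j,\mathrm c}=\int_0^t\pi$ and $x_{j,\mathrm u}=\int_0^t(1-\pi)$.
\item If $\iota=0$, add $(1-\xi p_j)_+/\sigma$ to $x_{g,\mathrm u}$ for every $g$. If $\iota=1$, add $(1-\xi p_j)_+/(\sigma-p_j)$ to $x_{g,\mathrm u}$ for every $g\neq j$.
\end{enumerate}
The second stage adds something only when $t=\xi$. Thus, for fixed $(\xi,\iota,j)$, the weight vectors form a chain as $\bm p$ varies. By construction,
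\begin{equation}\label{eq:weights}
\sum_gp_g(x_{g,\mathrm c}+x_{g,\mathrm u})=1,\qquad\E\,x_{g,\mathrm c}=\frac{\psi(p_g)}{G},\qquad(1-p_g)\,\E\,x_{g,\mathrm u}=\frac{U_g(\bm p)}{G}.
\end{equation}

\emph{A random demand.} Fix $(\xi,\iota,j)$. Give the users independent uniform labels $f_l\in\{\mathrm c,\mathrm u\}$, and let them request uniformly random distinct files of the labelled kinds. This is possible because $\Nc\geq K$ and $\Nu\geq L$. To each set $\cT$ associate
\[
p_g=\max\big(\varepsilon,|\cT\cap\cK_g|/L\big)\quad(g\in[G]),\qquad\omega_l=\frac2L\,x_{g(l),f_l}(\bm p)\quad(l\in[K]).
\]
By~\eqref{eq:weights}, the mean of $\omega_l$ over the labels is at most $1/(\varepsilon L)=\varepsilon^3$, and $\omega_l\leq2\varepsilon^3\leq2\varepsilon$. The variance of $\omega_l$ is at most the square of its mean. Therefore $\sum_{l\in\cT}\omega_l$ has mean at most $1$ and variance at most $\varepsilon^3$. By Chebyshev's inequality, it is at most $1+\varepsilon$ with probability at least $1-\varepsilon$. For $k\notin\cT$, this event is independent of $f_k$.

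Apply Lemma~\ref{lem:chain} to all pairs $(k,\cT)$ with $k\notin\cT$ for which the event occurs, with the vectors $\bm\omega/(1+3\varepsilon)$. Given the labels, each request is uniform in its library. Also, at least $L(1-p_g)$ users of group $g$ lie outside $\cT$. Averaging over the demand gives
\[
R\geq\frac{1-\varepsilon}{1+3\varepsilon}\sum_g\Big(\E_{\mathrm c}\big[(1-p_g)x_{g,\mathrm c}\big]+\E_g\big[(1-p_g)x_{g,\mathrm u}\big]\Big).
\]
Now average over $(\xi,\iota,j)$. By~\eqref{eq:CU} and~\eqref{eq:weights}, the sum becomes at least $a+b-x(\mc+\varepsilon)-y(\mun+G\varepsilon)$. The factor in front is nonnegative and lies between $1-4\varepsilon$ and $1$. Finally, \eqref{eq:CU} at $p=1$ and $\bm p=\bm1$ gives $a+b\leq x+Gy$. The claim follows.
\end{proof}

\subsection{Choosing the Weights}

The decisive prices are those at which the oblivious scheme and the scheme of Theorem~\ref{thm:ach} are equally good. They form a curve $\Gamma=\{(\muc(w),\muu(w)):w>0\}$. With $w_0$ the positive root of $w^2=nw+G/4$, we define this curve and two auxiliary parameters $s,u$ as follows.
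\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c|c}
\text{Regime}&u&s&\muc&\muu\\\hline
\text{I: }0<w\leq\frac12&1&G-\frac{nw}{2}&s^2&2nw\\
\text{II: }\frac12\leq w\leq w_0&w+\frac12&\frac{w+G}{2}+\frac{G}{8w}&s^2&nu^2\\
\text{III: }w\geq w_0&w+\frac12&w+\frac12&Gw+\frac{G+1}{4}&Gw^2-\frac14
\end{array}
\end{equation}
The rows agree at the boundaries, and in all regimes $s\geq u$ and $s>5/3$. Put
\[
s_1=s+nw,\quad\rho=s-w,\quad v=s-u,\quad\theta=\frac{\muc}{s^2},\quad a=\theta(2s-1),\quad b=2s_1-1-a .
\]
Substitution gives $0<\theta\leq1$ and
\begin{equation}\label{eq:basic}
\muc+G\muu=s_1^2,\qquad\muc-s_1=\begin{cases}v^2+n(1-3w/2)&\text{in I},\\ v^2+n/4&\text{in II and III}.\end{cases}
\end{equation}
In I and II we have $\theta=1$, $b=2nw=n\varphi(\muu/n)$ and $b/\muu=2G/(s_1+s)\leq1$. In III we have $b=2w(G-\theta)$ and $\muu=(G-\theta)u^2$.

Next, let
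\[
\lambda=\frac{s_1(\muc-s_1)}{s_1-1},\qquad\kappa=\theta\rho^2-\lambda,\qquad\zeta=\frac{(-\kappa)_+}{\theta(s^2-\rho^2)},\qquad\gamma=\frac{\kappa_+\,s_1}{G(s^2-\rho^2)} .
\]
By~\eqref{eq:basic} we have $0<\lambda\leq\muc$, and hence $0\leq\zeta\leq1$. In III we have $\lambda\geq n/4\geq\theta\rho^2$, so $\kappa\leq0$. In I and II, the definitions and $\rho=s_1-Gw$ give
\begin{equation}\label{eq:kappa}
\kappa+\frac{\lambda}{s_1}=s_1-(s^2-\rho^2),\qquad(s_1-1)\kappa=2Gws_1-G^2w^2-s_1(s^2-\rho^2).
\end{equation}

In I we have $s^2-\rho^2=Gw(2-w)$, $s_1\leq5G/4$ and $\rho\geq G/2$. Hence
\begin{equation}\label{eq:bI}
0<\kappa=\frac{Gw^3}{2+w}\leq\frac{\rho^2}{2},\qquad\gamma=\frac{s_1w^2}{G(4-w^2)}\leq\frac1{12},\qquad\kappa+\frac{\lambda}{s_1}\leq s .
\end{equation}
In II we have $s^2-\rho^2=G(w+1/4)$. If $\kappa>0$, we claim that
\begin{equation}\label{eq:bII}
\kappa+\frac{\lambda}{s_1}=\rho-\frac G4\leq v\leq\frac{\rho^2}{2},\qquad\kappa\leq\frac G4,\qquad\gamma\leq\frac14 .
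\end{equation}
The first part follows from~\eqref{eq:kappa} and $v=\rho-1/2$. Since $w\geq1/2$, \eqref{eq:kappa} also gives
\[
\frac{(s_1-1)\kappa}{G}=\frac{Gw}{4}-\frac{w^2}{2}+\frac w8-\frac{G}{32w}\leq\frac{Gw}{4}-\frac w8-\frac{G}{32w}.
\]
As $s_1-1\geq(G-1/2)w$, this implies $\kappa\leq G/4$. As $w/8+G/(32w)\geq1/8$, it then implies $s_1\kappa/G\leq Gw/4+1/8\leq G(w+1/4)/4$, that is, $\gamma\leq1/4$.

We can now define the four functions. With $A(p)=(1-sp)_+$, let
\begin{equation}\label{eq:functions}
\begin{aligned}
\psi(p)&=\begin{cases}\theta\Big(s^2-\dfrac{(s-1)^2}{1-p}\Big),&p\leq1/s,\\ \theta/p,&p\geq1/s,\end{cases}
&\qquad\chi(p)&=\theta A(p)^2\Big(\frac1{1-p}-\gamma\Big),\\
h_0(p)&=1-\theta+\theta\zeta A(p)^2,
&h_1(p)&=\theta A(p)^2(1-\zeta+\gamma p),
\end{aligned}
\end{equation}
where $\chi=0$ for $p\geq1/s$. These functions are admissible. Indeed, \eqref{eq:budget} holds by expansion. Since $\zeta\gamma=0$ and $\gamma\leq1/4$, the function $h_1$ is convex, and so it decreases to zero. On $(0,1/s]$, the function $\chi/\theta$ is the product of the nonnegative nonincreasing functions $A(p)/(1-p)$ and $A(p)(1-\gamma+\gamma p)$.

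The function $(1-p)\psi(p)/\theta$ equals $(1-p)/p$ for $p\geq1/s$, and for $p\leq1/s$ it equals the tangent $2s-1-s^2p$. Therefore
\begin{equation}\label{eq:common}
(1-p)\psi(p)+\theta xp\geq\theta\varphi(x)\qquad\text{for }0\leq x\leq s^2,\ 0<p\leq1 .
\end{equation}
With $x=s^2$, this is the first condition in~\eqref{eq:CU} at the price $\muc$.

\subsection{Lower Bounding the Contribution of a Unique Bit}

The second condition in~\eqref{eq:CU} has to cover every way of spreading a unique bit over the groups.

\begin{lemma}\label{lem:unique}
For every $w>0$, the functions in~\eqref{eq:functions} satisfy $U_g(\bm p)+\muu\sigma\geq b$ for all $\bm p\in(0,1]^G$ and $g\in[G]$.
\end{lemma}

\begin{proof}
Since $U_g\geq0$, we may assume that $\sigma<b/\muu$. Write
\[
q=p_g,\qquad\bar q=1-q,\qquad\sigma=q+nr,\qquad\hat\zeta=\zeta-\gamma\sigma\leq1 ,
\]
so that $r$ is the average of the $p_j$ with $j\neq g$. Substituting~\eqref{eq:functions} into~\eqref{eq:U} gives
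\begin{equation}\label{eq:expand}
\sigma(U_g+\muu\sigma-b)=\theta(\sigma+\hat\zeta\bar q)A(q)^2+\bar q\Big[G(1-\theta)+\theta\sum_{j\neq g}F(p_j)\Big]+\muu\sigma^2-b\sigma,
\end{equation}
where $F(p)=A(p)^2\big(1+(1-\hat\zeta)p/(\sigma-p)\big)\geq0$.

\emph{Step 1: Reduction to two variables.} Consider the polynomial
\[
Q(p)=(1-sp)^2+(1-\hat\zeta)\,p\,\big[2w(1-sp)-w^2(\sigma-p)\big].
\]
Since $x^2/y\geq2wx-w^2y$ for $y>0$, we have $F(p_j)\geq Q(p_j)$ whenever $p_j\leq1/s$. Moreover, $Q(1/s)\leq0$ whenever $\sigma\geq1/s$. The coefficient of $p^2$ in $\theta Q$ is
\begin{equation}\label{eq:lhat}
\hat\lambda\coloneqq\theta\big(\rho^2+\hat\zeta(s^2-\rho^2)\big)=\lambda+\kappa_+\Big(1-\frac{s_1\sigma}{G}\Big).
\end{equation}
If $\kappa\leq0$, this is positive. If $\kappa>0$, then $\sigma<2G/s_1$, so $\hat\lambda\geq\rho^2-2\kappa\geq0$ by~\eqref{eq:bI} and~\eqref{eq:bII}. Thus $Q$ is convex.

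Let $P(q,r)$ be the right side of~\eqref{eq:expand} with $\sum_{j\neq g}F(p_j)$ replaced by $nQ(r)$. We claim that~\eqref{eq:expand} is at least $P(q,\min(r,1/s))$.

Suppose first that $r\leq1/s$. The claim is clear if $Q(r)\leq0$. Otherwise, let $\ell$ be the tangent to $Q$ at $r$. If $p_j\leq1/s$, then $F(p_j)\geq Q(p_j)\geq\ell(p_j)$. If $p_j>1/s$, then $\ell(1/s)\leq Q(1/s)\leq0<\ell(r)$, so again $\ell(p_j)\leq0\leq F(p_j)$. Summing gives $\sum_{j\neq g}F(p_j)\geq nQ(r)$.

Suppose now that $r>1/s$, and drop the sum from~\eqref{eq:expand}. For fixed $q$, what remains is nondecreasing in $\sigma\geq n/s$, because $b/(2\muu)\leq n/s$ in all regimes. At $\sigma=q+n/s$ it is at least $P(q,1/s)$, because $Q(1/s)\leq0$. This proves the claim.

It remains to show that $P(q,r)\geq0$ whenever $0\leq q\leq1$, $0\leq r\leq1/s$ and $\sigma=q+nr<b/\muu$.

\emph{Step 2: An identity.} Let $\tilde P$ be $P$ with $A(q)$ replaced by $1-sq$, so that $\tilde P=P$ for $q\leq1/s$. Put
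\[
\delta=q-r,\qquad z=1-s_1r,\qquad e=z-u\delta .
\]
Then $z-s\delta=1-sq-nwr=e-v\delta$, and expansion gives
\begin{align*}
nr\big[2w(1-sr)-w^2(\sigma-r)\big]&=(1-sq)^2-(e-v\delta)^2+(s^2-\rho^2)nr\delta,\\
(1-sq)^2+n(1-sr)^2&=G-\sigma(2s-s^2q)-s^2nr\delta .
\end{align*}
Using these and $(1-sq)^2-\bar q(2s-s^2q)=s^2q-(2s-1)$, we obtain
\begin{equation}\label{eq:id1}
\tilde P=\big[\muc q\sigma+G\bar q+\muu\sigma^2-(2s_1-1)\sigma\big]-\bar q\big[\theta(1-\hat\zeta)(e-v\delta)^2+\hat\lambda nr\delta\big].
\end{equation}
Since $\muc+G\muu=s_1^2$, the first bracket equals
\[
Gz^2-(n+2s_1)z\delta+(\muc+\muu)\delta^2+(\muc-s_1)nr\delta .
\]
In each row of~\eqref{eq:table}, the first three terms add up to $(e-v\delta)^2+n\Phi_0$, where
\[
\Phi_0\coloneqq e^2+(1-2w)_+\,e\delta .
\]
With~\eqref{eq:lhat} and $\muc-s_1=\lambda(1-1/s_1)$, equation~\eqref{eq:id1} becomes
\begin{equation}\label{eq:id2}
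\tilde P=n\Phi_0+\big(1-\theta\bar q(1-\hat\zeta)\big)(e-v\delta)^2+nr\delta\Big[\lambda\Big(q-\frac1{s_1}\Big)+\bar q\kappa_+\Big(\frac{s_1\sigma}{G}-1\Big)\Big].
\end{equation}
Here $s_1q-1=(s_1-u)\delta-e$ and $s_1\sigma/G-1=(s_1/G-u)\delta-e$. Also, $1-\theta\bar q(1-\hat\zeta)\geq-\bar q\gamma nr$, because $\bar q(1+\gamma q)\leq1$. Hence
\begin{equation}\label{eq:forms}
\frac{\tilde P}{n}\geq\Phi_0+r\Phi_1,\qquad\Phi_1\coloneqq-\bar q\gamma e^2-\beta e\delta+\alpha\delta^2,
\end{equation}
where
\[
\beta=\frac{\lambda}{s_1}+\bar q\kappa_+-2\bar q\gamma v,\qquad\alpha=\lambda\Big(1-\frac u{s_1}\Big)+\bar q\kappa_+\Big(\frac{s_1}{G}-u\Big)-\bar q\gamma v^2 .
\]

\emph{Step 3: The range $q\leq1/s$.} We show that $\Phi_0+r\Phi_1\geq0$ in each of three cases.

(a) \emph{Regime II or III with $\kappa\leq0$.} The expression is $e^2-r\beta e\delta+r\alpha\delta^2$ with $\beta=\lambda/s_1$ and $\alpha=\beta(s_1-u)$. It is nonnegative if $r\beta\leq4(s_1-u)$. This holds because $r\beta\leq\muc/(ss_1)\leq1$ and $s_1-u\geq nw\geq1/2$.

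(b) \emph{Regime II with $\kappa>0$.} By~\eqref{eq:bII}, we have $|\beta|\leq v$ and $s_1/G-u=\rho/G-1/2\geq-1/4$. By~\eqref{eq:basic},
\[
\lambda\Big(1-\frac u{s_1}\Big)=\Big(v^2+\frac n4\Big)\frac{v+nw}{v+Gw-1/2}\geq\frac{v^2}{2}+\frac n8 .
\]
So $\alpha\geq v^2/2+n/8-G/16-v^2/4\geq v^2/4$. Since $\Phi_0=e^2\geq rse^2$ and $s-\gamma\geq1$,
\[
\Phi_0+r\Phi_1\geq r\Big(e^2-v|e\delta|+\frac{v^2\delta^2}{4}\Big)\geq0 .
\]

(c) \emph{Regime I.} Here $v=s-1=n(1-w/2)\geq3/4$, so $7/4\leq s\leq7v/3$. By~\eqref{eq:basic}, \eqref{eq:bI} and $s_1\geq G$, we have $\alpha\geq11v^2/12$. Also $\lambda/s_1\geq v^2/(s_1-1)\geq3v/5$, so~\eqref{eq:bI} gives $0\leq\beta\leq s$. Let
\[
r_0=\frac{v}{s(s_1-1)}=\frac{2-w}{s(2+w)} .
\]
For $r_0\leq r'\leq1/s$ we have $0\leq(1-2w)/r'\leq s$. Therefore
\[
\frac{\Phi_0}{r'}+\Phi_1\geq\frac53e^2-\frac73v|e\delta|+\frac{11}{12}v^2\delta^2\geq0,
\]
where the last step uses $49/9\leq55/9$. This settles $r\geq r_0$. If $r<r_0$, then $z>0$ because $r_0\leq1/s_1$, and $e=1-q-(s_1-1)r>0$ because $q\leq1/s$. Thus $\Phi_0=e\big(2we+(1-2w)z\big)\geq0$. The affine function $r'\mapsto\Phi_0+r'\Phi_1$ is then nonnegative at $0$ and at $r_0$, and hence at $r$.

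\emph{Step 4: The range $q>1/s$.} In Regime III we have $v=\gamma=\kappa_+=0$ and $e=1-sq-nwr$, so $(1-sq)^2\leq e^2$. Since $P=\tilde P-\theta(\sigma+\zeta\bar q)(1-sq)^2$, identity~\eqref{eq:id2} gives
\[
P\geq\big(G-\theta(1+nr)\big)e^2+n\lambda r\delta\Big(q-\frac1{s_1}\Big)\geq0 .
\]

In Regimes I and II, fix $\sigma\in(1/s,b/\muu)$ and let $r$ run from $0$ to $r_1=(\sigma-1/s)/n$. Note that $\sigma<1$, and that $r_1<1/s$ because $\sigma<G/s$. On this interval
\[
P=n(1-\sigma+nr)\,Q(r)-(b\sigma-\muu\sigma^2),
\]
and the subtracted constant is positive. At $r=0$, the value of $P$ is $n(1-\sigma)(1-2w\sigma)$ in I and $n(1-u\sigma)^2$ in II, so it is nonnegative. At $r=r_1$ we have $q=1/s$, so $P\geq0$ by Step~3. In particular, $Q(r_1)>0\geq Q(1/s)$. As $Q$ is convex and of degree at most two, its roots are real and larger than $r_1$. Hence $(1-\sigma+nr)Q(r)$ is a product of positive affine functions on $[0,r_1]$. It is therefore log-concave and attains its minimum at an endpoint. Thus $P\geq0$ on the whole interval.
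\end{proof}

\subsection{Lower Bounding \texorpdfstring{$R^\star$}{R*}}

Lemma~\ref{lem:avg} now yields four bounds:
\begin{align}
\Lambda(\muc(w),\muu(w))&\geq2s_1-1&&\text{for }w>0,\label{eq:f1}\\
\Lambda(x,\muu(w))&\geq\varphi(x)+n\varphi(\muu(w)/n)&&\text{for }w\leq w_0,\ 0\leq x\leq\muc(w),\label{eq:f2}\\
\Lambda(x,0)&\geq\varphi(x)&&\text{for }x\geq0,\label{eq:f3}\\
\Lambda(0,y)&\geq G\varphi(y/G)&&\text{for }y\geq0.\label{eq:f4}
\end{align}
The first two follow from~\eqref{eq:common} and Lemma~\ref{lem:unique}. For~\eqref{eq:f3}, use~\eqref{eq:functions} and~\eqref{eq:common} with $\theta=1$, $\zeta=\gamma=0$ and any $s>\max(1,\sqrt x)$, and take $b=0$. For~\eqref{eq:f4}, take $h_0=1$ and $\psi=\chi=h_1=0$; then $U_g\geq G(1-p)/p$ with $p=\min(1,\sigma)$. These last two bounds are the many-user forms of the two bounds that are averaged in~\cite{BE}.

By~\eqref{eq:table}, $\muu(w)$ increases continuously and strictly from $0$ to $\infty$. The ratio $\muc(w)/\muu(w)$ decreases continuously and strictly from $\infty$ to $0$, and it equals $(3G+1)^2/(16n)$ at $w=1/2$ and $1/n$ at $w=w_0$. Hence the ray $(x,y)=(\eta\Nc,\eta\Nu)$ meets $\Gamma$ at a single value $\eta^\star$. It lies to the right of $\Gamma$ for $\eta>\eta^\star$ and to the left of $\Gamma$ for $\eta<\eta^\star$.

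Let $\eta\geq\eta^\star$. Along the line on which $x+Gy$ is constant, the point $(x,y)$ lies between a point of $\Gamma$ and the point $(\eta N,0)$. At both of these $\Lambda\geq\varphi(\eta N)$, by~\eqref{eq:basic}, \eqref{eq:f1} and~\eqref{eq:f3}. Since $\Lambda$ is affine,
\begin{equation}\label{eq:high}
\Lambda(\eta\Nc,\eta\Nu)\geq\varphi(\eta N)=\min_{0<M'\leq N}\big(\Ro(M')+\eta M'\big).
\end{equation}

Let $\eta\leq\eta^\star$. We claim that
\begin{equation}\label{eq:low}
\Lambda(\eta\Nc,\eta\Nu)\geq\min_{M'>0}\big(\Rs(M')+\eta M'\big).
\end{equation}
If $n\Nc\geq\Nu$, then~\eqref{eq:f2} gives $\Lambda\geq\varphi(\eta\Nc)+n\varphi(\eta\Nu/n)$. The minimizers $p$ and $q$ in these two values of $\varphi$ satisfy $p\leq q$, so~\eqref{eq:low} follows. If $n\Nc<\Nu$, increase $x$ while keeping $x+y$ fixed, until the point first reaches $\Gamma$ or the line $nx=y$. In the first case we are in Regime III, where $2s_1-1=G\varphi((x+y)/G)$. In the second case~\eqref{eq:f2} applies and gives the same value. Interpolating with~\eqref{eq:f4}, we get $\Lambda(\eta\Nc,\eta\Nu)\geq G\varphi(\eta(\Nc+\Nu)/G)$. This gives~\eqref{eq:low} by taking $p=q$ in~\eqref{eq:Rs}.

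It remains to locate the thresholds. At $\eta=\eta^\star$, the minima in~\eqref{eq:high} and~\eqref{eq:low} are both equal to $2s_1-1$. They are attained at $M_1=N/s_1$ and at $M_2=\Nc/s+\Nu/u$, respectively, where $s_1=\sqrt{\eta^\star N}$. In Regime I we have $s=\sqrt{\eta^\star\Nc}$ and $s_1+s=2G$. In Regimes II and III we have $\eta^\star M_2=s+nu=\sqrt{\eta^\star S}$ and $s+nu-s_1=n/2$. Solving for $\eta^\star$ gives~\eqref{eq:thresholds} and shows that $M_1<M_2$.

Thus the middle piece of $\bar R$ is a common tangent of $\Ro$ and $\Rs$, with slope $-\eta^\star$. So $\bar R$ is convex, and the right sides of~\eqref{eq:high} and~\eqref{eq:low} are the intercepts of its supporting lines of slope $-\eta$. By~\eqref{eq:ray}, the point $(M+5N\varepsilon,R)$ lies on or above all these lines, which proves $R\geq\bar R(M+5N\varepsilon)$. The upper bound $R^\star\leq\bar R$ follows from $R^\star\leq\Ro$, Theorem~\ref{thm:ach} and memory sharing. Finally, $\bar R$ is continuous and depends only on $G$, $\Nc/\Nu$ and $M/\Nu$, which gives the limit. This proves Theorem~\ref{thm:main}.\qed

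\section{Selfish Optimality Proof}\label{sec:selfish}

Consider a selfish uncoded placement. Choose a group $j$ uniformly at random. Its users request random distinct common files, and all other users request random distinct unique files. Apply~\eqref{eq:genie} with group $j$ first and with a uniformly random order inside each group.

We count as in~\cite{BE}. Suppose that a common bit is stored by $t$ users of group $j$. Each of the other $L-t$ users of that group precedes all the users who store the bit with probability $1/(t+1)$. Because the placement is selfish, the same holds for a unique bit and the users of its own group. The function $(L-t)/(t+1)$ is convex in $t$, so Jensen's inequality gives
\[
R\geq\frac{1-p}{p}+n\,\frac{1-q}{q},\qquad\text{where }p=\frac{L\mc+1}{L+1},\quad q=\frac{L\mun+1}{L+1}.
\]
If all users request unique files, the same argument gives $R\geq G(1-q)/q$. Hence the displayed bound also holds with $p$ replaced by $\min(p,q)$. Since $q\leq1$ and $\Nc p+\Nu q\leq M+(\Nc+\Nu)/L$, we conclude that $R\geq\Rs(M+(\Nc+\Nu)/L)$. Together with Theorem~\ref{thm:ach}, this gives the limit.

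We now compare the two limiting loads. Every point $(M,R)$ on the graph of $\bar R$ satisfies
\begin{equation}\label{eq:simple}
M\geq\frac{\Nc}{1+R}+\frac{G\Nu}{G+R}.
\end{equation}
On the first piece this follows from $M=N/(1+R)$. On the last piece it holds because the objective in~\eqref{eq:Rs} is at least $(1-p)/p$ and at least $G(1-q)/q$. On the middle piece it follows by convexity. By~\eqref{eq:simple}, the pair $p=1/(1+R)$, $q=G/(G+R)$ is feasible in~\eqref{eq:Rs}, and so
\[
\Rs(M)\leq R+\frac nG\,R=\Big(2-\frac1G\Big)\bar R(M).
\]
Conversely, the ratio $\Rs(M)/\bar R(M)$ tends to $S/N$ as $M\to0$. For $\Nc/\Nu=G^2/n$ we have $S/N=(G+n)/G=2-1/G$. This proves Theorem~\ref{thm:selfish}.\qed

\section{Conclusion}\label{sec:end}

We determined the optimal worst-case load of coded caching with common and unique files, under uncoded placement and in the limit of many users per group. In this limit the profiles are useless up to the cache size $M_1$, selfish caching is optimal from $M_2$ on, and insisting on selfish caching costs a factor of $2-1/G$ in the worst case. The exact tradeoff for groups of a given finite size remains open, as does the effect of coded placement. Lemma~\ref{lem:chain} makes no use of the group structure, so it also applies to other caching problems with uncoded placement.

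\end{document}
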